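\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Finding a critical point in Stiefel optimization is PLS-complete}
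\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that finding any approximate critical point of a quadratic function over a Stiefel manifold, be it a minimizer, a maximizer, or a saddle, is PLS-complete. Over the Grassmannian $\Gr(k,n)$ the same problem is PLS-complete when $k(n-k)$ is odd and CLS-complete when it is even, however $k$ varies with $n$. These results come from a theorem on arbitrary flag manifolds, where the dividing line is the vanishing of the Euler characteristic. Thus even the local problem that Riemannian algorithms set out to solve is hard at high accuracy. Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, a quadratic over a Stiefel manifold poses a strictly harder local problem than a general smooth function over a polytope.
\end{abstract}
\maketitle

\section{Introduction}

The standard compact domains of manifold optimization \cite{AMS} are the Stiefel, Grassmann, and flag manifolds:
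\begin{equation}\label{eq:models}
\begin{aligned}
\V(k,n)&=\{X\in\R^{n\times k}:X^\tp X=I\},\\
\Gr(k,n)&=\{X\in\Sym^n:X^2=X,\ \tr X=k\},\\
\Flag(k_1,\dots,k_p,n)&=\{Q\diag(\mu_1I_{n_1},\dots,\mu_{p+1}I_{n_{p+1}})Q^\tp:Q\in\mathrm{O}(n)\}.
\end{aligned}
\end{equation}
Here $\Sym^n$ is the space of real symmetric matrices, $n_j=k_j-k_{j-1}$ with $k_0=0$ and $k_{p+1}=n$, and the model parameters $\mu_j$ are distinct integers.

Global optimization over these manifolds is intractable. Unconstrained QP was shown to be NP-hard over $\Gr(k,n)$ by Lai, Lim, and Ye \cite{LLY}, and over Stiefel and flag manifolds by Lai, Lim, and Tang \cite{LLT}. Later work has established hardness for the unbalanced Procrustes problem \cite{Shu} and identified a tractable regime in which the linear term dominates \cite{TKLL}.

A practitioner might reply that Riemannian algorithms never promised a global optimum. They promise a point where the gradient is small, and the results above say nothing about that task. In the max-cut instances of \cite{LLT}, for example, every diagonal sign matrix is a critical point. Gradient descent reaches $\lVert\grad f\rVert\le\varepsilon$ in a number of steps polynomial in $1/\varepsilon$ \cite{BAC}. We ask whether some algorithm can do so in time polynomial in $\log(1/\varepsilon)$, as one can for eigenvectors and singular vectors.

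A critical point always exists, so this problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$. The relevant classes are PLS \cite{JPY}, which contains all polynomial local search problems; $\mathrm{PPAD}\subseteq\mathrm{PPADS}$ \cite{Pap}; and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}. Relative to an oracle, $\mathrm{PLS}\not\subseteq\mathrm{PPADS}$ \cite{Goos}.

The closest earlier results concern flat domains. Fearnley, Goldberg, Hollender, and Savani proved that finding a KKT point over a polytope is CLS-complete \cite{FGHS}, even for a quadratic over a cube \cite{FGHS2}. Second-order points over polytopes are PLS-hard to find \cite{KPP}. Hollender and Zampetakis \cite{HZ} proved that finding a critical point of a bounded function on $\R^2$, given by a Turing machine, is PLS-complete; their instances are periodic and so live on a torus. For cubics on $\R^n$, where critical points need not exist, see \cite{AH}. For quadratic objectives, what we know from the literature is as follows:
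\begin{center}\small
\begin{tabular}{l|c|c}
\textsc{domain}&\textsc{global optimum}&\textsc{one critical point}\\\hline
Euclidean&P&P\\
Polytope&NP-hard&CLS-complete\\
Stiefel&NP-hard&\textbf{?}\\
Grassmann&NP-hard&\textbf{?}\\
Flag&NP-hard&\textbf{?}
\end{tabular}
\end{center}

Write $\chi$ for the Euler characteristic. We will prove that the problem is
\begin{itemize}
\item PLS-complete over Stiefel manifolds, including the orthogonal groups (Theorem~\ref{thm:St});
\item PLS-complete over flag manifolds with $\chi=0$, and CLS-hard and in $\mathrm{PPADS}\cap\mathrm{PLS}$ over all other flag manifolds (Theorem~\ref{thm:flag});
\item CLS-complete when $\chi\ne0$ and $p$ is bounded, which settles all Grassmannians (Corollary~\ref{cor:Gr}).
\end{itemize}
The reductions do not get to choose a convenient manifold. They work over \emph{every} sufficiently large manifold of the stated kind.

The main obstacle is that a Morse function on one of these manifolds may be forced to have exponentially many critical points, and each of them must reveal a solution. We first build hard smooth functions (Section~\ref{sec:smooth}). We then store their evaluation in the phases of a few Fourier modes of $X$, which turns them into polynomials (Section~\ref{sec:poly}), and finally lower the degree to two (Section~\ref{sec:QP}). For the upper bound, the obstacle is that $\chi$ may be exponentially large. What saves us is that a binomial coefficient has only small prime power divisors (Section~\ref{sec:upper}).

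\subsection{Conventions and background}\label{sec:conv}

Norms are Euclidean or Frobenius, and $\grad$ is the gradient for the induced metric. A point is \emph{$\varepsilon$-critical} if $\lVert\grad f\rVert\le\varepsilon$ there. We write $X^\circ$ for the traceless part of a symmetric matrix $X$.

\begin{definition}[Critical point problem]
An instance of \textsc{Crit} consists of a manifold $M$ from \eqref{eq:models}, a polynomial $f$ of degree at most two with rational coefficients, and a rational $\varepsilon>0$. Dimensions are given in unary and all other numbers in binary. A solution is a rational $\varepsilon$-critical point of $f$ on $M$.
\end{definition}

We reduce from the following two problems.
\begin{description}
\item[\textsc{Iter}] A Boolean circuit computes a map $C$ of $\{1,\dots,N\}$ to itself with $C(v)\le v$ and $C(N)<N$. Call $v$ \emph{active} if $C(v)<v$. Find an active $v$ such that $C(v)$ is inactive. This is PLS-complete; see \cite[Section~2.2]{FGHS}, where the order is reversed.
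\item[\textsc{Kkt}] A function $\varphi$ on $[-1,1]^2$ and its gradient can be evaluated in polynomial time and have a given Lipschitz constant. Given $\varepsilon$, find $y$ such that $\partial_i\varphi(y)\le\varepsilon$ if $y_i>-1$, and $\partial_i\varphi(y)\ge-\varepsilon$ if $y_i<1$. This is CLS-hard \cite[Theorem~4.1]{FGHS}.
\end{description}
Throughout, $\mathcal I$ is an instance of one of them.

An \emph{orbit} is the set of symmetric matrices with a given spectrum of integers in $[-2^\beta,2^\beta]$. It is either a flag manifold or a single scalar matrix. Distinct orbits are at distance at least one.

A quantity is \emph{moderate} if it is at most $2^{\poly}$, for a polynomial in the size of the instance, $\beta$, and the dimension at hand. The symbol $O(\cdot)$ hides moderate factors that do not depend on the parameter being chosen. A \emph{small} parameter is the reciprocal of a large enough moderate number. We choose only boundedly many parameters in succession, so all of them have polynomially many bits. All our functions have moderate values and moderately Lipschitz gradients. We may therefore work with real points and coefficients, computed to polynomially many bits, and round at the end.

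A function \emph{encodes} $\mathcal I$ if, for a small $\varepsilon$, a solution of $\mathcal I$ can be computed in polynomial time from any $\varepsilon$-critical point. This property survives small $C^1$ perturbations.

A function $f_0$ on $M$ is \emph{sharp} if its critical set $Z$ is a disjoint union of compact submanifolds and every $\varepsilon$-critical point is within $O(\varepsilon)$ of a point of $Z$, computable in polynomial time.

\begin{lemma}[Localization]\label{lem:loc}\leavevmode
\begin{enumerate}[\upshape (i)]
\item Let $f_0,f_1$ have moderate $C^3$ norms on $M$, and let $f_0$ be sharp with critical set $Z$. From an $O(\eta^2)$-critical point of $f_0+\eta f_1$ one can compute an $O(\eta)$-critical point of $f_1|_Z$. In particular, if $f_1|_Z$ encodes $\mathcal I$, so does $f_0+\eta f_1$ for small $\eta$.
\item Let $\Lambda$ be diagonal, with its entries and the reciprocals of their nonzero differences moderate. Then $\tr(\Lambda X)$ is sharp on every orbit, and its critical points are the matrices commuting with $\Lambda$.
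\end{enumerate}
\end{lemma}
\begin{proof}
(i) At the given point $X$ we have $\grad f_0=O(\eta)$, so we find $Y\in Z$ with $X-Y=O(\eta)$. Let $v$ be a unit tangent vector to $Z$ at $Y$. The Hessian of $f_0$ at $Y$ kills $v$, so $\langle\grad f_0,v\rangle$ vanishes to second order at $Y$ and is $O(\eta^2)$ at $X$. Hence $\langle\grad f_1,v\rangle$ is $O(\eta)$ at $X$, and therefore at $Y$.

(ii) The derivative along $[S,X]$, for skew-symmetric $S$, is $\tr(S[X,\Lambda])$. Taking $S=[\Lambda,X]$ shows that $[\Lambda,X]=O(\varepsilon)$ at an $\varepsilon$-critical point. Delete the entries joining different eigenspaces of $\Lambda$ and round the eigenvalues of the remaining blocks to integers. By the Hoffman--Wielandt inequality this gives a point of $Z$ within $O(\varepsilon)$.
\end{proof}

We will also use the following expansion, for $D=\diag(w_1,\dots,w_n)$ and skew-symmetric $S$:
\begin{equation}\label{eq:hess}
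\tr(\Lambda e^SDe^{-S})=\tr(\Lambda D)-\sum_{i<j}(\lambda_i-\lambda_j)(w_i-w_j)s_{ij}^2+O(\lVert S\rVert^3).
\end{equation}

\section{Critical points are in PLS, and sometimes in PPAD}\label{sec:upper}

\begin{proposition}[Membership in PLS]\label{prop:PLS}
\textsc{Crit} is in $\mathrm{PLS}$.
\end{proposition}
\begin{proof}
The group $\mathrm O(n)$ acts transitively on $M$. Each of its elements is a product of a diagonal sign matrix and at most $n$ Householder reflections. Rounding their normal vectors to $b$ bits rounds any point of $M$, in polynomial time, to a rational point of $M$ of size $\poly(n,\beta,b)$ within distance $O(2^{-b})$. If $X$ is not $\varepsilon$-critical, a gradient step along a one-parameter subgroup lowers $f$ by at least $\varepsilon^2/O(1)$. Take $b$ so large that at least $2^{-b}$ of this decrease survives rounding. The rational points of the above size, with the rounded step as neighbor and $\lfloor2^bf\rfloor$ as potential, form a local search problem whose local optima are $\varepsilon$-critical.
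\end{proof}

Now let $M$ be a flag manifold and $\Lambda=\diag(1,\dots,n)$. By \eqref{eq:hess}, $\tr(\Lambda X)$ is a Morse function. Its critical points are the matrices $\diag(w)\in M$, of index $\#\{i<j:w_i<w_j\}$. Swapping the first unequal pair $w_{2i-1},w_{2i}$ is an involution that changes the parity of the index. The words $w$ with no such pair have even index. We recover the classical formula
\begin{equation}\label{eq:chi}
\chi(M)=\begin{cases}\dfrac{\lfloor n/2\rfloor!}{\lfloor n_1/2\rfloor!\cdots\lfloor n_{p+1}/2\rfloor!}&\text{if at most one $n_j$ is odd},\\[2ex]0&\text{otherwise}.\end{cases}
\end{equation}

Recall that the defining problem of PPAD gives a directed graph by circuits, with indegrees and outdegrees at most one, together with a source, and asks for a sink or another source. PPADS asks for a sink. Goldberg and Hollender \cite{GH} showed that polynomially many known sources may be allowed in PPAD, and observed on spheres and surfaces that the number of sources is $\lvert\chi\rvert$. We need exponentially many. The device of passing to subsets in the next proof comes from \cite{BR,GH}.

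\begin{lemma}[Exponentially many sources]\label{lem:sources}
Let a directed graph on $\{1,\dots,N\}$, with loops allowed and indegrees and outdegrees at most one, be given by circuits. Suppose that its last $\chi\ge1$ vertices have no predecessor, and that every prime power dividing $\chi$ is at most $Q$, which is given in unary. Then finding a vertex with no successor, or another with no predecessor, reduces to a problem in $\mathrm{PPAD}$.
\end{lemma}
\begin{proof}
For $1\le j\le Q$, form a graph on the $j$-element subsets by joining a set to the set of successors of its elements, whenever these all exist. The
\[
m_j=\binom Nj-\binom{N-\chi}j
\]
sets that meet the last $\chi$ vertices have no predecessor. They come last in colexicographic order, so we can number them in polynomial time. Any other missing predecessor or successor exhibits a solution.

We claim that $\gcd(m_1,\dots,m_Q)=1$. A prime $\ell$ dividing all of them divides $m_1=\chi$, and $(1+x)^\chi\equiv1$ modulo $\ell$ and $x^{Q+1}$. Let $q\le Q$ be the largest power of $\ell$ dividing $\chi$. Then $(1+x)^\chi\equiv1+(\chi/q)x^q+\cdots$ modulo $\ell$, a contradiction.

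Compute integers $c_j$ with $\sum c_jm_j=1$. Take $\lvert c_j\rvert$ copies of the $j$th graph, reversed if $c_j<0$. The vertices known to lack a predecessor now outnumber those known to lack a successor by exactly one. Join them in pairs in the order of their numbering. A single known source remains, and any other endpoint exhibits a solution.
\end{proof}

\begin{theorem}[Nonzero Euler characteristic]\label{thm:upper}
Over flag manifolds with $\chi\ne0$, \textsc{Crit} is in $\mathrm{PPADS}$. If $p$ is bounded, it is in $\mathrm{PPAD}$.
\end{theorem}
\begin{proof}
Identify $\Sym^n$ with $\R^N$. Within distance $1/3$ of $M$, rounding eigenvalues gives the smooth nearest point map $\pi$ onto $M$. With $f_0(X)=\tr(\Lambda X)$ as above and $f_1=f$, set
\[
F_i(x)=x-\pi(x)+\grad f_i(\pi(x)),\qquad i=0,1.
\]
Since $x-\pi(x)$ is normal to $M$, every convex combination of $F_0(x)$ and $F_1(x)$ has norm at least $\dist(x,M)$. The zeros of $F_0$ are the $\diag(w)\in M$. The Jacobian at each is rational and invertible, and the sign of its determinant is $(-1)^{\text{index}}$. Using a cutoff, replace $F_0$ by its linearization in a small ball about each zero. By sharpness, $\lVert F_0\rVert$ still bounds the distance to the zeros up to a moderate factor.

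Take the Freudenthal triangulation of $\R^N\times[0,1]$ with vertices $h\Z^N\times\{0,1\}$, for small $h$. Label $(x,i)$ by a rational vector within $h$ of $F_i(x)$, exact where $F_0$ has been linearized. Call an $N$-face \emph{complete} if the convex hull of its labels contains $(t,t^2,\dots,t^N)$ for all sufficiently small $t>0$. We use the following standard facts \cite{ES,Todd}. Each $(N+1)$-simplex has zero or two complete faces. The resulting paths are consistently oriented by a local determinant rule. A complete face in $\R^N\times\{0\}$ begins or ends its path according to the sign of the determinant of the affine map interpolating its labels.

Consider the complete faces within distance $1/4$ of $M$. By the norm bound they lie within distance $1/8$, so no path leaves this region. Those at level $1$ yield $O(h)$-critical points of $f$. At level $0$ there is exactly one for each word $w$, and we can compute it because the labels near $\diag(w)$ are affine. Join these endpoints in pairs by the involution preceding \eqref{eq:chi}, and put loops at all strings that do not name one of our faces. There remain $\chi$ known sources, which can be numbered in polynomial time. Every other endpoint is at level $1$. This proves membership in PPADS.

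By Kummer's theorem, a prime power dividing $\binom ab$ is at most $a$. Since \eqref{eq:chi} is a product of $p$ binomial coefficients, Lemma~\ref{lem:sources} applies with $Q=n^p$.
\end{proof}

\section{Smooth functions are hard over flag manifolds}\label{sec:smooth}

We start with two gadgets, one that hides a critical circle and one that hides a critical point. The first is built on the idea of merging valleys from \cite{FGHS,HZ}, but has to close up on a M\"obius band. In both, the function and its gradient can be evaluated in polynomial time, and $\log(1/c)$ counts towards the size of the instance.

\begin{lemma}[Hiding a circle]\label{lem:circle}
Let $\mathcal I$ be an instance of \textsc{Iter} and $c>0$. There is a function $P$ with $P(\theta+\pi,-y)=P(\theta,y)$, supported in $\lvert y\rvert\le c$ and bounded by $c$, such that $y^2+P(\theta,y)$ encodes $\mathcal I$.
\end{lemma}
\begin{proof}
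Let $K=3N+2$ and $J=\{-K,\dots,K\}$. A \emph{row} is a function $\Z\to\Z$ that is negative on $J$ and zero elsewhere. A move from a row $g$ to a row $g'$ is \emph{legal} if, for each $j\in J$, the window $W=\{j-1,j,j+1\}$ satisfies one of the following:
\begin{enumerate}[\upshape (a)]
\item $g'<g$ on $W\cap J$;
\item $g$ and $g'$ are both strictly increasing, or both strictly decreasing, on $W$.
\end{enumerate}
Let $A_v$ be the union of the sets $\{3u-1,3u,3u+1\}$ over active $u\le v$. For $0\le i\le3N$ define
\[
g_i(j)=j-5K-i-7K\cdot1_A(j),\qquad j\in J,
\]
where the set $A$ changes with $i$ as follows. It starts as $A_N$, and for $v=N,\dots,1$ it passes from $A_v$ to $A_{v-1}$ in three moves. If $v$ is inactive it stays the same. If $v$ is active and $u=C(v)$, it passes through
\[
A_v\;\to\;A_v\cup[3u-1,3v+1]\;\to\;A_u\;\to\;A_{v-1}.
\]
A move that does not shrink $A$ satisfies (a). Consider the middle move when $u$ is active. The two sets agree up to $3u+1$, and both rows are strictly increasing on $[3u-1,K+1]$. So each window satisfies (a) or (b). Thus a move can be illegal only if it belongs to a solution $v$.

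Three more moves lead to the mirror image of $g_0$. With $\Delta=\lvert j+3N\rvert$, put, for $j\in J$,
\[
g_{3N+1}(j)=\Delta-10K,\qquad
g_{3N+2}(j)=\begin{cases}\Delta-10K-1&\Delta\le1,\\\Delta-3K&\Delta>1,\end{cases}\qquad
g_{3N+3}(j)=g_0(-j).
\]
The first move satisfies (a). The second satisfies (a) at $j=-3N$ and (b) elsewhere. The third satisfies (a), since $g_0(-j)\le-4K$ on $J$ and, $N$ being active, $g_0(-j)\le-11K$ when $\Delta\le1$. Let $T=3N+3$ and extend to all $i\in\Z$ by $g_{i+T}(j)=g_i(-j)$.

Put $h_{2i}=2g_i+1_J$ and $h_{2i+1}=2g_i$. Any three consecutive rows $h_i$ come from a single move. If it is legal, then on each window they either strictly decrease with $i$ on $W\cap J$, or are all strictly monotone in the same direction. Let $B$ be the centered quadratic B-spline and
\[
G(s,t)=\sum_{i,j}h_i(j)B(s-i)B(t-j).
\]
The partial derivatives of $G$ are convex combinations of the corresponding differences in the $3\times3$ array centered at the nearest integer point $(i,j)$, and $B(t-j)\ge1/2$. If $j\in J$ and the move is legal, then $\partial_sG\le-1/2$ or $\lvert\partial_tG\rvert\ge1$. If $j\notin J$, then $t\,\partial_tG\ge0$. Hence the gradient of $G+t^2/(8K)$ has norm at least $1/4$, unless $s$ belongs to an illegal move and so identifies a solution. Take $P(\theta,y)=8Kw^2G(2T\theta/\pi,y/w)$ with $w$ small.
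\end{proof}

\begin{lemma}[Hiding a point]\label{lem:point}
Let $\mathcal I$ be an instance of \textsc{Kkt} and $c>0$. There is a function $P$ on $\R^2$, supported in $\lVert y\rVert\le c$ and bounded by $c$, such that $\lVert y\rVert^2+P(y)$ encodes $\mathcal I$.
\end{lemma}
\begin{proof}
Extend $\varphi$ to $[-3,3]^2$, one variable at a time, by reflections of the form $\varphi(1+t)=4\varphi(1-t/2)-3\varphi(1-t)$. The gradient remains Lipschitz. Multiply by a cutoff supported in $[-3,3]^2$ and equal to one on $[-2,2]^2$. Let $\bar y$ be the point of $[-1,1]^2$ nearest to $y$. Let $\zeta$ be a smooth radial function that increases from $0$ to $1$ on $3\le\lVert y\rVert\le4$. For small $\kappa$, set
\[
G(y)=(1-\zeta)\lVert y-\bar y\rVert^2+\zeta\lVert y\rVert^2+\kappa\varphi(y).
\]
For $\lVert y\rVert\ge3$ the radial derivative is bounded below by a positive constant. Elsewhere $\nabla G=2(y-\bar y)+\kappa\nabla\varphi$. At a $(\kappa\varepsilon/2)$-critical point we thus have $y-\bar y=O(\kappa)$, and the signs of the $y_i-\bar y_i$ show that $\bar y$ solves $\mathcal I$. Take $P(y)=w^2G(y/w)-\lVert y\rVert^2$ with $w$ small.
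\end{proof}

If $\mathcal I$ is an instance of \textsc{Iter}, call an orbit \emph{good} when at least two of its multiplicities are odd. If $\mathcal I$ is an instance of \textsc{Kkt}, call it good when it is not a single point. Trading critical points for circles when $\chi=0$, as we do next, is a classical idea \cite{Asi}.

\begin{proposition}[Hard smooth functions]\label{prop:smooth}
On the union of the orbits in $\Sym^r$, $r\ge4$, there is a function $F$ that encodes $\mathcal I$ on every good orbit. It has a moderately Lipschitz gradient, and $F$ and $\grad F$ can be evaluated in polynomial time.
\end{proposition}
\begin{proof}
Set $F=0$ on the orbits that are not good. On a good orbit we start from a linear function $\tr(\Lambda X)$.

For \textsc{Kkt}, take $\Lambda=\diag(1,\dots,r)$. Near a critical point $D=\diag(w)$ use the chart $e^SDe^{-S}$, whose coordinates $y$ are the $s_{ij}$ with $i<j$ and $w_i\ne w_j$. There are at least three of these, so two have coefficients of the same sign in \eqref{eq:hess}. Call this pair $y'$.

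For \textsc{Iter}, take $\Lambda=\diag(1,1,2,2,\dots)$. Since two multiplicities are odd, each critical point has a nonscalar $2\times2$ block. Near each component of the critical set, select the first such block and split the other double entries of $\Lambda$ by a small amount, using a cutoff. By sharpness the gradient stays bounded below where the cutoff varies. The critical set now consists of circles $R_\theta DR_\theta^\tp$, where $D$ is diagonal and $R_\theta$ rotates the selected block. Near a circle use the chart $R_\theta e^SDe^{-S}R_\theta^\tp$, with $y$ as before except that the entry inside the selected block is omitted. The function does not depend on $\theta$. The chart identifies $(\theta,y)$ with $(\theta+\pi,\tilde y)$, where $\tilde y$ reverses those $s_{ij}$ with exactly one index in the block. There is such a coordinate, because the block has two distinct eigenvalues. Call it $y'$.

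In both cases write $y=(y',y'')$, rescale so that the coefficients in \eqref{eq:hess} are $\pm1$, and remove the remainder with a radial cutoff of small radius. This changes the gradient by $O(\lVert y\rVert^2)$, which preserves sharpness. For some small $\varrho$, the function is now
\[
\text{const}\pm\lVert y'\rVert^2+\sum_i\pm(y_i'')^2\qquad\text{on }\lVert y\rVert\le3\varrho.
\]
Add $\pm\zeta(\lVert y''\rVert/\varrho)P$, with the sign of $\lVert y'\rVert^2$. Here $\zeta$ is a cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and $P$ is $P(\theta,y')$ from Lemma~\ref{lem:circle} or $P(y')$ from Lemma~\ref{lem:point}, with $c\ll\varrho^2$. Where $\lVert y''\rVert\ge\varrho$, the gradient in $y''$ has norm at least $\varrho$. Elsewhere the gradient in the remaining variables is that of the gadget. All charts have moderate derivatives and can be inverted by fixed point iteration.
\end{proof}

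\section{Polynomials are hard over flag manifolds}\label{sec:poly}

For $n\ge r$, the \emph{$r$-partition} divides $\{1,\dots,n\}$ into consecutive blocks of size $r$, except for the last, whose size is in $[r,2r)$. Given a partition into $m$ blocks, we write $X_{ab}$ for the blocks of $X$. In this section and the next, $\Lambda$ is the diagonal matrix equal to $aI$ on block $a$, and $f_0(X)=\tr(\Lambda X)$. The critical set $Z$ of $f_0$ on an orbit consists of the block diagonal matrices $Y=\diag(Y_1,\dots,Y_m)$. It is a disjoint union of products of smaller orbits.

Fix $d\ge4$, with $d=4$ in the case of \textsc{Iter}. An orbit is \emph{live} if, however its eigenvalues are distributed among the blocks of the $d$-partition, some block lies in a good orbit. Live orbits are nonscalar. If $d$ divides $r$, the $d$-partitions of the blocks of the $r$-partition make up the $d$-partition. Therefore
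\begin{equation}\label{eq:live}
\text{on a live orbit, each block diagonal matrix for the $r$-partition has a live block.}
\end{equation}
A function on $\Sym^n$ is \emph{hard} if it encodes $\mathcal I$ on every live orbit. We say that hard functions of some kind are \emph{available} if they can be constructed in polynomial time for every $n\ge\poly(\lvert\mathcal I\rvert,\beta,d)$.

We call $u:\R\to\R$ \emph{Gevrey} if it can be evaluated in polynomial time and $\lvert u^{(j)}\rvert\le C^{j+1}(j!)^2$ for some constant $C$. The usual cutoffs built from $e^{-1/t}$ are Gevrey. Such a $u$ can be approximated within $2^{-b}$ in $C^1[-R,R]$ by a polynomial computable in time $\poly(R,b)$. To see this, cut $u$ off outside $[-2R,2R]$. Integration by parts bounds its $\nu$th Fourier coefficient by $C'\exp(-c\sqrt{\lvert\nu\rvert/R})$. Truncate the series, compute the coefficients by the trapezoidal rule, and replace each exponential by a Taylor polynomial.

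Fix an odd nondecreasing Gevrey function $\sigma$ with $\sigma(t)=2t$ on $[0,1/4]$ and $\sigma(t)=1$ for $t\ge1/2$. Its $j$th iterate $\sigma^j$ equals $1$ on $[2^{-j},\infty)$ and has derivative at most a constant times $2^j$.

Give the blocks of the $d$-partition distinct addresses $(a_1,\dots,a_b)\in\{\pm1\}^b$, where $b=\lceil\log_2m\rceil$. Define a polynomial $\psi$ of a block in terms of its eigenvalues $\lambda_i$. For \textsc{Kkt}, let $\psi=\sum_{i<j}(\lambda_i-\lambda_j)^2$. For \textsc{Iter}, let $\psi$ be the product, over all maximum matchings of the indices, of the sum of $(\lambda_i-\lambda_j)^2$ over matched pairs. In both cases $\psi$ has bounded degree, is a positive integer on good orbits, and is zero on the others.

A \emph{circuit} computes values $v_1,\dots,v_T$ from $Y$. Each value is given by one of three kinds of gate:
\begin{itemize}
\item a polynomial of degree at most two in two earlier values, with coefficients in $[-2,2]$;
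\item $\sigma$ of an earlier value;
\item a \emph{query} $\sum_aq(Y_a)\prod_{i=1}^b(1+a_iv_{l_i})/2$, where the $v_{l_i}$ are earlier values and $q$ is either $\psi$ or a matrix entry, scaled to lie in $[-1/4,1/4]$ on all orbits. An entry that a block lacks counts as zero.
\end{itemize}
Queries allow the circuit to be much shorter than its input, which will be essential.

\begin{lemma}[Hard circuits]\label{lem:circuit}
One can construct a circuit of length $T=\poly(\lvert\mathcal I\rvert,\beta,d,\log n)$ such that, on the set $Z$ of any live orbit, all values lie in $[-1,1]$ and $v_T$ encodes $\mathcal I$.
\end{lemma}
\begin{proof}
Set the first few address variables to $\pm1$ and the rest to $0$, and query $\psi$. The answer is zero if no good block has this prefix. Otherwise it is at least $2^{-\poly(\beta,d)}/n$, and iterating $\sigma$ turns it into $1$. So $b$ rounds of binary search find the address of a good block $a$, and this address is locally constant on $Z$. Further queries return the scaled entries $z\in[-1/4,1/4]^D$ of $Y_a$, where $D\le4d^2$.

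It remains to approximate a multiple of $F(Y_a)$ in $C^1$, with $F$ from Proposition~\ref{prop:smooth}. We use shifted grids; compare the $C^0$ approximation in \cite[Appendix~E]{FGHS}. Let $E\in(D,2D]$ and $1/h$ be powers of two, with $h$ small, and write $\vartheta=h/(4E)=2^{-j}$. The function
\[
c(x)=\bigl(1+\sigma^{2j}(x^2-2\vartheta^2)\bigr)/2
\]
is $0$ for $\lvert x\rvert\le\vartheta$, is $1$ for $\lvert x\rvert\ge2\vartheta$, and has derivative $O(1/h)$.

For each $\alpha=0,\dots,E-1$, locate every $z_i$ in the grid $h(\Z+\alpha/E)$ by binary search, comparing $z_i$ with a threshold $t$ by means of $\sigma^j(z_i-t)$. Let $W_\alpha$ be the product of $c(z_i-t)$ over all these comparisons. Where $W_\alpha\ne0$, all comparisons return exact and locally constant bits, by induction, and $\nabla W_\alpha=O(1/h)$. Each $z_i$ is closer than $2\vartheta$ to at most one of the $E$ grids, so some $W_\alpha$ equals one. Thus the functions $W'_\alpha=W_\alpha\prod_{\alpha'<\alpha}(1-W_{\alpha'})$ form a partition of unity.

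Boolean gates are multilinear polynomials in $\pm1$ values, and preserve $[-1,1]$. Feed the bits, and the address of $a$, to a Boolean circuit that rounds a corner of the grid cube to the nearest orbit. It outputs, to accuracy $h^2$, the coefficients of an affine function $\ell_\alpha$ that agrees with $F$ to first order there. Where $W_\alpha\ne0$ we have $\ell_\alpha-F=O(h^2)$ and $\grad(\ell_\alpha-F)=O(h)$. So the gradient of
\[
\sum_\alpha W'_\alpha\ell_\alpha-F=\sum_\alpha W'_\alpha(\ell_\alpha-F)
\]
is $O(h)$. Let $v_T$ be a small multiple of $\sum_\alpha W'_\alpha\ell_\alpha$.
\end{proof}

Expanding this circuit would give exponential degree. We will instead store each value as a rotation angle in $X$, so that each gate can read its arguments directly from $X$. The next lemma provides the storage. Let $\mathbf e_\omega=n^{-1/2}(e^{2\pi\mathrm i\omega j/n})_j$ for $\omega\in\Z/n$.

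\begin{lemma}[Fourier registers]\label{lem:fourier}
For $n\ge\poly(T,d)$ one can construct sets $\Omega_1,\dots,\Omega_T\subseteq\Z/n$ such that the $2T$ sets $\pm\Omega_l$ are disjoint and the following holds. Let $\Omega$ be the union of these $2T$ sets, and $\Pi$ the real orthogonal projection whose kernel is spanned by the $\mathbf e_\omega$, $\omega\in\Omega$. Every symmetric $Y$ that is block diagonal for the $d$-partition satisfies
\[
\lVert\Pi Y\Pi\rVert\ge\frac{\lVert Y\rVert}2,\qquad\sum_{\omega\in\Omega_l}\lVert\Pi Y\mathbf e_\omega\rVert^2\ge\frac{\lVert Y^\circ\rVert^2}{2n},\quad l=1,\dots,T.
\]
\end{lemma}
\begin{proof}
Let $g=18d$. Each $\Omega_l$ has $g$ elements, the $t$th within $n/(100d^2)$ of $tn/g$. Choose them greedily so that every nonzero residue is a difference of two elements of $\Omega$ in at most two ways. Each choice must avoid at most a constant times $(gT)^3$ residues, so this is possible.

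The entries of $I-\Pi$ are at most $\lvert\Omega\rvert/n$ in absolute value. Hence $\lVert(I-\Pi)Y\rVert^2=\tr((I-\Pi)Y^2)\le2d\lvert\Omega\rvert\lVert Y\rVert^2/n$. Since $\lVert Y-\Pi Y\Pi\rVert\le2\lVert(I-\Pi)Y\rVert$, the first inequality follows.

Let $Y'$ be obtained from $Y$ by subtracting from each cyclic diagonal its mean. Then $Y-Y'$ is circulant, so $\Pi Y\mathbf e_\omega=\Pi Y'\mathbf e_\omega$ for $\omega\in\Omega$. Each cyclic diagonal of $Y$ other than the main one has at least $n/(2d)$ zero entries. By the Cauchy--Schwarz inequality, $\lVert Y'\rVert^2\ge\lVert Y^\circ\rVert^2/(2d)$.

The $j$th entry of $Y'\mathbf e_\omega$ has modulus $n^{-1/2}\lvert p_j(\omega/n)\rvert$, where $p_j(x)=\sum_{\lvert k\rvert<2d}y'_{j,j+k}e^{2\pi\mathrm ikx}$. The mean of $\lvert p_j\rvert^2$ over the points $t/g$ is the squared norm of row $j$. Moving a point by $1/(100d^2)$ changes $p_j$ by less than a quarter of that norm. Therefore
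\[
\sum_{\omega\in\Omega_l}\lVert Y'\mathbf e_\omega\rVert^2\ge\frac g{2n}\lVert Y'\rVert^2.
\]
On the other hand, with $\hat y_k(\xi)=\sum_jy'_{j,j+k}e^{2\pi\mathrm i\xi j/n}$,
\[
\lvert\mathbf e_{\omega'}^*Y'\mathbf e_\omega\rvert^2\le\frac{4d}{n^2}\sum_{\lvert k\rvert<2d}\lvert\hat y_k(\omega-\omega')\rvert^2,\qquad\hat y_k(0)=0.
\]
By the choice of $\Omega$ and Parseval's identity, the sum over $\omega,\omega'\in\Omega$ is at most $8d\lVert Y'\rVert^2/n$. Subtracting leaves at least $d\lVert Y'\rVert^2/n\ge\lVert Y^\circ\rVert^2/(2n)$.
\end{proof}

\begin{proposition}[Hard formulas]\label{prop:formula}
Hard polynomials, given by arithmetic formulas, are available.
\end{proposition}
\begin{proof}
Take the circuit of Lemma~\ref{lem:circuit}. Its length depends only polylogarithmically on $n$, so Lemma~\ref{lem:fourier} applies for all $n\ge\poly(\lvert\mathcal I\rvert,\beta,d)$. Let $U_l(\phi)$ be the real orthogonal matrix whose transpose multiplies $\mathbf e_{\pm\omega}$ by $e^{\pm\mathrm i\phi}$ for $\omega\in\Omega_l$, and fixes the other Fourier vectors. These matrices commute, and $\Pi U_l=\Pi$.

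The map $Y\mapsto\Pi Y\Pi$ on block diagonal matrices has a left inverse $L$ of norm at most two. Set $\hat Y=L(\Pi X\Pi)$ and
\[
D_l=\frac{2n}{\lVert X^\circ\rVert^2}\sum_{\omega\in\Omega_l}\lVert\Pi\hat Y\mathbf e_\omega\rVert^2,\qquad
N_l=\frac{2n}{\lVert X^\circ\rVert^2}\operatorname{Im}\sum_{\omega\in\Omega_l}(\Pi\hat Y\mathbf e_\omega)^*\,\Pi X\mathbf e_\omega.
\]
These are unchanged when $X$ is replaced by $X^\circ$, so they are polynomially bounded. Fix Gevrey functions $\iota$, $\clip$, and $A$ such that $\iota(t)=1/t$ for $t\ge1$, $\lvert\clip\rvert\le2$, and, for $\lvert t\rvert\le1$, $\clip(t)=t$ and $A(t)=\arcsin(t/2)$. Define the content of register $l$ and its intended angle by
\[
x_l(X)=\clip\bigl(2N_l\,\iota(D_l)\bigr),\qquad\phi_l(X)=A\bigl(G_l(\hat Y,x_1(X),\dots,x_{l-1}(X))\bigr),
\]
where $G_l$ is the $l$th gate. Put
\[
U(X)=\prod_{l=1}^TU_l(\phi_l(X)),\qquad\Psi(X)=U(X)^\tp XU(X).
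\]

Conjugation by $U_l(\phi)$ changes neither $\hat Y$ nor any $x_{l'}$ with $l'\ne l$. So it does not change $\phi_1,\dots,\phi_l$. The map $\Psi_l(X)=U_l(\phi_l(X))^\tp XU_l(\phi_l(X))$ is therefore inverted by reversing the angle, and $\Psi=\Psi_1\circ\dots\circ\Psi_T$. Hence $\Psi$ is a diffeomorphism of each live orbit, and $\Psi$ and $\Psi^{-1}$ have moderate $C^3$ norms.

Suppose that $\Psi(X)=Y\in Z$. Then $\hat Y=Y$, and $\Pi X\mathbf e_\omega=e^{\mathrm i\phi_l(X)}\Pi Y\mathbf e_\omega$ for $\omega\in\Omega_l$. By Lemma~\ref{lem:fourier}, $D_l\ge1$, so $x_l(X)=\clip(2\sin\phi_l(X))$. By induction on $l$, $x_l(X)$ is the value $v_l$ of the circuit on input $Y$. Lemma~\ref{lem:loc} now shows that $f_0+\eta\,x_T\circ\Psi^{-1}$ is hard for small $\eta$. Thus so is
\[
f=f_0\circ\Psi+\eta\,x_T.
\]

The expression for $f$ has polynomial size. It is built from the entries of $X$, the quantity $\lVert X^\circ\rVert^{-2}$, sums, products, and fixed Gevrey functions nested to depth at most five. The arguments of these functions are polynomially bounded on all live orbits. For queries this holds because $\lvert x_l\rvert\le2$, so that the absolute values of the weights sum to at most $2^b$. Replace each Gevrey function by a polynomial approximation with small $C^1$ error. As the depth is bounded, the result is a formula of polynomial size, and it is still hard. Finally clear denominators with a power of $\lVert X^\circ\rVert^2$, which on each live orbit is a constant of size at least $1/2$.
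\end{proof}

\section{QP is hard over Grassmann and flag manifolds}\label{sec:QP}

We lower the degree in two steps. Both are in the spirit of the perturbative gadgets of Hamiltonian complexity \cite{KKR}, and the second uses a Schrieffer--Wolff transformation \cite{SW}. Here, however, they must work at every critical point and whatever the spectra of the auxiliary blocks.

In both proofs we fix a multiple $r$ of $d$ beyond which the given hard polynomials exist, and use the $r$-partition. We write $q$ for the given polynomial on a block of either size. For a block $Y$ of size $r_a$,
\begin{equation}\label{eq:forms}
\lVert Y^\circ\rVert^2=2\sum_{i<j}y_{ij}^2+\frac1{r_a}\sum_{i<j}(y_{ii}-y_{jj})^2=\sum_t\ell_t(Y)^2,\qquad\ell_t(Y)=\tilde u_t^\tp Yu_t,
\end{equation}
where $u_t$ is a unit vector and $\tilde u_t\perp u_t$. Indeed, take multiples of the pairs $e_i,e_j$ and $e_i+e_j,e_i-e_j$. The $\ell_t$ and the trace span all linear forms.

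\begin{proposition}[Bounded degree]\label{prop:bounded}
Hard polynomials of degree at most $16$ are available.
\end{proposition}
\begin{proof}
Let $q$ come from Proposition~\ref{prop:formula}. A formula is the sum of the weights of the source-to-sink paths in a layered graph of polynomial size, with edges labeled by variables and constants \cite{Val}. So there is a nilpotent matrix $N(Y)$, affine in $Y$, such that $e_{\mathrm{out}}^\tp N^je_{\mathrm{in}}$ equals $q$ for one exponent $j=L$ and vanishes for all others.

To each block $a$, node $l$ of its graph, and index $t$ in \eqref{eq:forms}, assign another block $c=c(a,l,t)$, in such a way that all the unordered pairs $\{a,c\}$ are distinct. For large $m$, the blocks following $a$ in cyclic order will do. Let $E_{a,l}$ be the skew-symmetric matrix whose block $(a,c(a,l,t))$ is $-u_te_1^\tp$ for each $t$, and which is zero outside these blocks and their transposes. Let
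\[
\rho_{a,l}(X)=\sum_t\ell_t(X_{aa})\,\tilde u_t^\tp X_{a,c(a,l,t)}e_1.
\]
This vanishes on $Z$. For $Y\in Z$ we have $[E_{a,l},Y]_{ac}=Y_au_te_1^\tp-u_te_1^\tp Y_c$, and $\tilde u_t$ kills the term containing $Y_c$. So the derivative of $\rho_{a,l}$ at $Y$ along $[E_{a',l'},Y]$ is $\gamma_a=\lVert Y_a^\circ\rVert^2$ if $(a',l')=(a,l)$, and zero otherwise. Note that $\gamma_a$ is locally constant on $Z$.

Write $\rho_a=(\rho_{a,l})_l$. For small $\kappa$, and then small $\delta$, set
\[
S(X)=\sum_{a,l}\bigl(\kappa N(X_{aa})\rho_a(X)+\delta e_{\mathrm{in}}\bigr)_lE_{a,l},\qquad\Psi(X)=e^{-S(X)}Xe^{S(X)}.
\]
On each orbit $\Psi$ is close to the identity, and so is a diffeomorphism. For $Y\in Z$, the point $X=\Psi^{-1}(Y)$ depends smoothly on $\delta$ and equals $Y$ at $\delta=0$. Differentiating $X=e^{S(X)}Ye^{-S(X)}$ at $\delta=0$ gives $\dot\rho_a=\gamma_a(\kappa N(Y_a)\dot\rho_a+e_{\mathrm{in}})$. Hence, in $C^1(Z)$,
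\begin{equation}\label{eq:out}
\rho_{a,\mathrm{out}}(\Psi^{-1}(Y))=\delta\kappa^L\gamma_a^{L+1}q(Y_a)+O(\delta^2).
\end{equation}
Since $S$ is cubic, the following polynomial has degree at most $16$:
\[
f(X)=\sum_{j=0}^5\frac1{j!}\tr\bigl(\Lambda(-\operatorname{ad}_{S(X)})^jX\bigr)+\delta^2\sum_a\rho_{a,\mathrm{out}}(X).
\]
The gradient of the first sum differs from that of $f_0\circ\Psi$ by $O(\lVert S\rVert^5)$.

Let $X$ be $\delta^4$-critical for $f$, and let $\Delta=\dist(X,Z)$. We have $S(X)=O(\kappa\Delta+\delta)$. By sharpness,
\[
\Delta\le\dist(\Psi(X),Z)+O(\lVert S\rVert)=O(\delta^2+\lVert S\rVert)=O(\kappa\Delta+\delta),
\]
with a constant independent of $\kappa$ and $\delta$. As $\kappa$ is small, $\Delta$ and $S(X)$ are $O(\delta)$. So $\Psi(X)$ is $O(\delta^4)$-critical for $f_0+\delta^2\sum_a\rho_{a,\mathrm{out}}\circ\Psi^{-1}$. Lemma~\ref{lem:loc} and \eqref{eq:out} yield $Y\in Z$ with $\kappa^L\gamma_a^{L+1}\grad q(Y_a)=O(\delta)$ for every $a$. By \eqref{eq:live} some block is live, and for it $\gamma_a\ge1/2$. This block gives a solution of $\mathcal I$.
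\end{proof}

\begin{proposition}[Lowering the degree]\label{prop:lower}
Let $e\ge3$ be fixed. If hard polynomials of degree at most $e$ are available, then so are hard polynomials of degree at most $e-1$.
\end{proposition}
\begin{proof}
Let $V(X)$ be a symmetric polynomial matrix with zero diagonal blocks, let $f_2$ be linear, and consider
\[
f(X)=\tr(\Lambda X)+\delta\tr(V(X)X)+\delta^2f_2(X).
\]
Define a skew-symmetric $S(X)$ by $S_{bc}=V_{bc}/(c-b)$ and $S_{bb}=0$, so that $[S,\Lambda]=V$. For small $\delta$, the map $\Phi(X)=e^{\delta S(X)}Xe^{-\delta S(X)}$ is a diffeomorphism of each orbit. In $f\circ\Phi$ the terms of order $\delta$ cancel, so $f\circ\Phi=f_0+\delta^2(H+O(\delta))$ in $C^3$, for a function $H$. At $Y\in Z$ the derivative of $V$ does not contribute to $H$, since it has zero diagonal blocks. Thus
\begin{equation}\label{eq:SW}
H(Y)=f_2(Y)+\frac12\tr(V[S,Y])=f_2(Y)+\sum_{b<c}\frac{\tr(Y_bV_{bc}V_{bc}^\tp)-\tr(Y_cV_{bc}^\tp V_{bc})}{b-c}.
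\end{equation}
We will choose $V$ of degree at most $e-2$ so that, for a small $\tau$ chosen before $\delta$,
\begin{equation}\label{eq:goal}
H(Y)=\sum_aq(Y_a)+\text{a locally constant function}+O(\tau^2)\quad\text{in }C^1(Z).
\end{equation}
The proposition then follows from Lemma~\ref{lem:loc} and \eqref{eq:live}.

Let $y_1,\dots,y_s$ be the entries of a block. We may write
\[
q=q_0(\tr Y)+q_1(Y)+\sum_t\ell_t(Y)\sum_{i=1}^sy_i\,g_{t,i}(Y),
\]
with $q_1$ linear and $\deg g_{t,i}\le e-2$. The first term is constant on orbits, and we take $f_2=\sum_aq_1(X_{aa})$. It remains to produce one term for each \emph{task} $(a,t)$.

Let $R=r_1r_m$, a multiple of all block sizes. To each task assign two sets of blocks $\Gamma\ni a$ and $\Gamma'$, each of size $sR$, lying in opposite halves of $\{1,\dots,m\}$. We require the complete bipartite graphs $\Gamma\times\Gamma'$ of different tasks to share no edge. This can be done greedily once $m\ge\poly(r)$. Indeed, the total number of uses of blocks is at most $m\poly(r)$. Stop using a block for the tasks of other blocks once it has been used eight times the average. This excludes at most $m/8$ blocks and keeps all degrees below $\poly(r)$. So each half always contains a further block not adjacent to those already picked for the current task.

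Fix a task. All differences $b-c$ with $b\in\Gamma$ and $c\in\Gamma'$ have the same sign $\varsigma$. By a Latin square, label the edges with pairs $(i,j)\in\{1,\dots,s\}\times\Z/R$ so that each vertex sees each label once. For each block $b$ of the task, let $w_{b,j}$ run periodically in $j$ through an orthonormal basis, with $w_{a,0}=u_t$. On the edge $(b,c)$ with label $(i,j)$ set
\[
V_{bc}=\sqrt{\lvert b-c\rvert}\;z\,w_{c,j}^\tp,\qquad
z=\frac{y_i(X_{aa})}{\tau}w_{b,j}+\begin{cases}\frac12\varsigma\tau\,g_{t,i}(X_{aa})\,\tilde u_t&\text{if }b=a\text{ and }j=0,\\0&\text{otherwise}.\end{cases}
\]
This edge contributes $\varsigma(z^\tp Y_bz-\lVert z\rVert^2w_{c,j}^\tp Y_cw_{c,j})$ to \eqref{eq:SW}. Summed over the edges of the task, the terms of order $\tau^{-2}$ give
\[
\frac{\varsigma R}{\tau^2}\lVert Y_a\rVert^2\Bigl(\sum_{b\in\Gamma}\frac{\tr Y_b}{r_b}-\sum_{c\in\Gamma'}\frac{\tr Y_c}{r_c}\Bigr),
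\]
which is locally constant on $Z$. Since $\tilde u_t\perp u_t$, there is no cross term in $\lVert z\rVert^2$, so the terms of order one give exactly $\ell_t(Y_a)\sum_iy_ig_{t,i}(Y_a)$. The rest is $O(\tau^2)$. This proves \eqref{eq:goal}.
\end{proof}

Say that a family of flag manifolds \emph{grows} if, given $N$, one can produce in time $\poly(N)$ a member with $n\ge N$ and $\lvert\mu_j\rvert\le\poly(n)$. Nothing is assumed about $p$ or $k_1,\dots,k_p$.

\begin{theorem}[Flag critical points]\label{thm:flag}
Let $M$ be any flag manifold with $n\ge\poly(\lvert\mathcal I\rvert,\beta)$. Suppose that $\mathcal I$ is an instance of \textsc{Kkt}, or that it is an instance of \textsc{Iter} and $\chi(M)=0$. Then a quadratic that encodes $\mathcal I$ on $M$ can be constructed in time polynomial in $n$. Consequently, over any growing family of flag manifolds, \textsc{Crit} is
\begin{enumerate}[\upshape (i)]
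\item $\mathrm{PLS}$-complete, if all members have $\chi=0$;
\item $\mathrm{CLS}$-hard and in $\mathrm{PPADS}\cap\mathrm{PLS}$, if all members have $\chi\ne0$;
\item $\mathrm{CLS}$-complete, if all members have $\chi\ne0$ and $p$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:bounded} and fourteen applications of Proposition~\ref{prop:lower}, hard quadratics are available. We check that $M$ is live.

For \textsc{Iter} we have $d=4$, and two multiplicities of $M$ are odd by \eqref{eq:chi}. A block of size four that is not good has only even multiplicities. So if no earlier block is good, the last block has two odd multiplicities and is good.

For \textsc{Kkt}, let $d\ge4$ be the least integer that divides neither $n_1$ nor $n-n_1$. It is at most a constant times $\log n$, so the requirement $n\ge\poly(\lvert\mathcal I\rvert,\beta,d)$ is met. If all blocks were scalar, the eigenvalue $\mu_1$ would fill a union of blocks. This union or its complement avoids the last block, so $d$ would divide $n_1$ or $n-n_1$.

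The upper bounds are Proposition~\ref{prop:PLS} and Theorem~\ref{thm:upper}, together with $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.
\end{proof}

By \eqref{eq:chi}, $\chi(\Gr(k,n))=0$ exactly when $k$ and $n-k$ are both odd.

\begin{corollary}[Grassmannian critical points]\label{cor:Gr}
Over any growing family of Grassmannians $\Gr(k,n)$, \textsc{Crit} is $\mathrm{PLS}$-complete if the dimensions $k(n-k)$ are odd, and $\mathrm{CLS}$-complete if they are even.
\end{corollary}

\section{Critical points of QP are PLS-complete over Stiefel manifolds}

The reduction in this section starts from $\Gr(1,r)$. We need an analogue of Lemma~\ref{lem:loc}(ii).

\begin{lemma}[Pinning columns]\label{lem:pin}
Let $u_1,\dots,u_s$ be orthonormal and $s\le k$. The function $\sum_{j=1}^sj\,u_j^\tp x_j$ of the columns of $X$ is sharp on $\V(k,n)$, and its critical set is given by $x_j=\pm u_j$ for $j\le s$.
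\end{lemma}
\begin{proof}
Let $W=\sum_jj\,x_ju_j^\tp$. The derivative along $SX$, for skew-symmetric $S$, is $\tr(SW)$. So the stated points are critical, and $W-W^\tp=O(\varepsilon)$ at an $\varepsilon$-critical point. There $WW^\tp=\sum j^2x_jx_j^\tp$ and $W^\tp W=\sum j^2u_ju_j^\tp$ differ by $O(\varepsilon)$. Their nonzero eigenvalues are simple, with gaps at least one, so $x_j=\pm u_j+O(\varepsilon)$. A rotation of size $O(\varepsilon)$ removes the error.
\end{proof}

\begin{theorem}[Stiefel critical points]\label{thm:St}
Let $\mathcal I$ be an instance of \textsc{Iter}. For all $n\ge k\ge\poly(\lvert\mathcal I\rvert)$, a quadratic that encodes $\mathcal I$ on $\V(k,n)$ can be constructed in time polynomial in $n$. Consequently \textsc{Crit} is $\mathrm{PLS}$-complete over Stiefel manifolds. This remains so for $k=k(n)$ any polynomial-time computable function with $n^\alpha\le k(n)\le n$, for a fixed $\alpha>0$.
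\end{theorem}
\begin{proof}
By Theorem~\ref{thm:flag}, for an even $r=\poly(\lvert\mathcal I\rvert)$ there is a quadratic that encodes $\mathcal I$ on $\Gr(1,r)$. Substituting $yy^\tp$ and homogenizing gives a quartic form $q(y)=(y\otimes y)^\tp G(y\otimes y)$, with $G$ symmetric, that encodes $\mathcal I$ on the unit sphere of $\R^r$. A square root of $cI-G$, for large $c$, yields $s=r^2$ matrices $M_j$ such that, on the sphere,
\[
q(y)=c-\sum_{j=1}^s(y^\tp M_jy)^2.
\]
Choose $c'\ge1+\sum_j\lVert M_j\rVert^2$ and let $M_{s+1}=(c'I-\sum_{j\le s}M_j^\tp M_j)^{1/2}$.

Suppose first that $k=s+2$ and $n=mr$ with $m\ge s+2$. Write $X=[x_0,\dots,x_s,z]$, with columns in $\R^m\otimes\R^r$. Let $C$ be the cyclic shift of $\R^m$, and set
\[
h_0=x_0^\tp(\diag(1,\dots,m)\otimes I)x_0,\qquad h_1=\sum_{j=1}^sj\,x_j^\tp(C^j\otimes I)x_0,\qquad f_1=\sum_{j=1}^{s+1}z^\tp(C^j\otimes M_j)x_0.
\]
Let $Z$ be the set of $X$ with $x_0=e_a\otimes y$ and $x_j=\pm e_{a+j}\otimes y$ for $1\le j\le s$, where $a\in\Z/m$ and $\lVert y\rVert=1$. On $Z$ the Euclidean gradients of $h_0$ and $h_1$ are $X$ times diagonal matrices, so their Riemannian gradients vanish.

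We claim that $f_0=h_0+\kappa h_1$ is sharp with critical set $Z$, for small $\kappa$. Let $\grad'$ denote the gradient with $x_0$ held fixed. A rotation of size $O(\lVert\grad h_0\rVert)$ brings $x_0$ to the form $e_a\otimes y$, after which Lemma~\ref{lem:pin} applies in $x_0^\perp$. Therefore
\[
\dist(X,Z)=O(\lVert\grad h_0\rVert+\lVert\grad'h_1\rVert).
\]
Now $\lVert\grad'h_1\rVert\le\lVert\grad f_0\rVert/\kappa$, and $\lVert\grad h_0\rVert\le\lVert\grad f_0\rVert+O(\kappa\dist(X,Z))$. Absorbing the last term proves the claim.

By Lemma~\ref{lem:loc}, it remains to show that $f_1|_Z$ encodes $\mathcal I$. On a component of $Z$ we have $f_1=z^\tp u(y)$, where $u(y)$ is the projection of $\sum_{j=1}^{s+1}e_{a+j}\otimes M_jy$ onto the orthogonal complement of $x_0,\dots,x_s$. By construction,
\[
\lVert u(y)\rVert^2=c'-\sum_{j=1}^s(y^\tp M_jy)^2=c'-c+q(y)\ge1.
\]
At an $\varepsilon$-critical point of $f_1|_Z$, varying $z$ shows that $z=\pm u/\lVert u\rVert+O(\varepsilon)$. The point with $z=\pm u/\lVert u\rVert$ is then $O(\varepsilon)$-critical. We have $\pm f_1\le\lVert u(y)\rVert$ on $Z$, with equality at this point, so the two sides have the same gradient there. Hence $y$ is $O(\varepsilon)$-critical for $q$, as required.

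Finally, let $n\ge k\ge r(s+3)$, and write $n=mr+\rho$ with $0\le\rho<r$. By Lemma~\ref{lem:pin}, a sharp linear function pins the last $\rho$ columns, up to sign, to the last $\rho$ coordinate vectors. Its critical set consists of copies of $\V(k-\rho,mr)$. On each of them the quadratic above, applied to the first $s+2$ columns, encodes $\mathcal I$, because dropping columns commutes with rotations. One more application of Lemma~\ref{lem:loc} completes the reduction. Membership in PLS is Proposition~\ref{prop:PLS}.
\end{proof}

Unlike in Corollary~\ref{cor:Gr}, here $k$ has to grow. For fixed $k$, the manifold $\V(k,n)$ is cut out by a fixed number of quadrics, and even a global optimum can be approximated in time polynomial in $\log(1/\varepsilon)$ \cite{Bie}.

\section{Conclusion}

The table from the introduction now reads:
\begin{center}\small
\begin{tabular}{l|c|c}
\textsc{domain}&\textsc{global optimum}&\textsc{one critical point}\\\hline
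Euclidean&P&P\\
Polytope&NP-hard&CLS-complete\\
Stiefel&NP-hard&PLS-complete\\
Grassmann&NP-hard&PLS-complete if $k(n-k)$ is odd\\
&&CLS-complete if $k(n-k)$ is even\\
Flag&NP-hard&PLS-complete if $\chi=0$\\
&&CLS-complete if $\chi\ne0$ and $p$ is bounded
\end{tabular}
\end{center}

One case is not determined exactly. If $\chi\ne0$ and $p$ is unbounded, we have only placed the problem between CLS and $\mathrm{PPADS}\cap\mathrm{PLS}$. A natural test case is $\Flag(2,4,\dots,2m-2,2m)$, where $\chi=m!$ has exponentially large prime power divisors.

NP-hardness does not distinguish these manifolds from a cube, but the complexity of finding a critical point does. Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, no polynomial-time reformulation can replace a Stiefel QP by a smooth problem over a polytope in such a way that every approximate KKT point yields an approximate critical point of the original.

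\end{document}
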